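# Finite-sample confidence zones for the leading eigenvectors of an elliptical shape matrix under arbitrarily weak identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study inference on the leading eigenvector, or the leading $d$-dimensional eigenspace, of the shape matrix of independent elliptical observations when nothing is known about the eigenvalues. We show that half-sampling any affine equivariant shape estimator, such as Tyler's, yields confidence zones that are valid in finite samples. The radius is a half-sampling $(1-\alpha)$-quantile plus a data-driven allowance for nonlinearity. The zone is the whole parameter space unless all but a fraction $\eta$ of the splits give nearly the same answer. For $\alpha\le1/2$ and $\eta\le1/100$, the coverage is at least $1-\alpha-3\sqrt\eta$ for every sample size, dimension, spectrum and radial law. The main step is to prove that an eigenspace is unlikely to be both stable under half-sampling and far from the leading one. For the leading eigenvector, the guarantee extends to any fixed seminorm, which provides individual and simultaneous tests for loadings. For the leading eigenvector of Tyler's estimator with specified location, the radius is asymptotically the exact quantile of the estimation error, under a spectral condition that allows the dimension to grow. In fixed dimension, this condition only says that $\sqrt n$ times the relative eigengap diverges.

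## 1 Introduction

Principal directions can only be estimated as well as the corresponding eigenvalues are separated, and this separation is unknown in practice. We consider $p$-variate observations

$$X_i=\mu+\Gamma\Lambda^{1/2}Z_i,\qquad i=1,\dots,n, \tag{1}$$

where $\Gamma=(\theta_1,\dots,\theta_p)$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p>0$. Our finite-sample results use one distributional assumption.

**(A)** *The vectors $Z_1,\dots,Z_n$ are independent, and the law of each of them is invariant under permutations and sign changes of its coordinates.*

This covers all elliptical distributions with shape matrix proportional to $V=\Gamma\Lambda\Gamma'$. No moment is needed, and the radial law may change with $i$. It also covers vectors $Z_i$ with independent and identically distributed symmetric coordinates. For a given $d<p$, the parameter of interest is the projector

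$$\Pi=\theta_1\theta_1'+\dots+\theta_d\theta_d'.$$

If $\lambda_d=\lambda_{d+1}$, our statements hold for each fixed choice of $\Gamma$ compatible with (A).

Paindaveine and Verdebout [20] analyzed the leading eigenvector of Tyler's estimator [22] in a single-spike elliptical model of fixed dimension. Write $\delta=1-\lambda_2/\lambda_1$. They proved asymptotic normality when $\sqrt n\,\delta\to\infty$ and inconsistency when $\sqrt n\,\delta$ stays bounded, and they built asymptotic confidence zones in the first case. A user cannot tell which case applies. One would therefore like a zone that is valid whatever the spectrum, and that is as small as theirs when theirs is justified.

Earlier work settles parts of this problem. The tests in [17, 18, 19] resist weak identifiability, but they are asymptotic and address a simple hypothesis in fixed dimension. Finite-sample tests free of eigenvalue assumptions exist in the Wishart model [5, 14]. One may also project a confidence set for the whole matrix [6], but the resulting zones pay for the full dimension even when a single loading is of interest. The bootstrap adapts to the spectrum, yet its guarantees involve the unknown gap and moment conditions [4, 10, 16]. Gap or spike conditions also underlie the results on linear forms of Gaussian principal components [1, 12] and on high-dimensional elliptical models [24, 25].

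We show that half-sampling solves the problem. Comparing the components obtained from two halves of a sample is an old informal practice [7], and we prove three results about it.

1. Stability under half-sampling certifies that the estimated eigenspace is near the *leading* one, with an error probability bounded independently of $n$, $p$, $d$ and $\Lambda$ (Theorem 1).
2. Half-sampling quantiles, with an observable correction, then give zones with guaranteed finite-sample coverage (Theorem 2). This holds for every affine equivariant estimator, including those that do not require $\mu$ to be known.
3. For the leading eigenvector of Tyler's estimator, with elliptical data and specified location, the guarantee costs nothing to first order in the radius under condition (5) below (Theorem 3). This condition includes all the consistent regimes of [20], and it allows general spectra and growing dimension.

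To our knowledge, these are the first resampling zones for principal components whose coverage bound involves neither the spectrum, nor the dimension, nor any moment.

Several ideas are borrowed. Hartigan [9] found that half-sampling is exact for the mean of symmetric observations, and Lemma 1(ii) extends his argument to nonlinear statistics. Other finite-sample resampling results based on symmetry or median unbiasedness appear in [2, 13]. Lemma 1(i) is the tournament count used for the jackknife+ [3]. Sign changes in the population eigenbasis were exploited in [8], and the independence of complementary halves in [21]. The asymptotic part uses relative perturbation bounds in the spirit of [10] and a comparison of Tyler's weights with constant ones, as in [26].

Section 2 deals with stability, Section 3 with coverage, and Section 4 with the size of the zones. All proofs are in the appendix.

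We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|M|=\|M\|_F/\sqrt2$. For projectors on two lines, $|\Pi_1-\Pi_2|$ is the sine of the angle between the lines. The canonical basis is $e_1,\dots,e_p$, and $C$ denotes an absolute constant that may change from line to line.

## 2 Half-sampling stability and identifiability

For $J\subset\{1,\dots,n\}$, let $\hat V_J$ be a positive semidefinite estimator computed from $(X_i)_{i\in J}$. It may be undefined for some samples, for instance when $J$ is too small. We require measurability and the following equivariance.

**(B)** *For any invertible $T$, replacing each $X_i$, $i\in J$, by $\mu+T(X_i-\mu)$ does not affect whether $\hat V_J$ is defined, and turns it into a positive multiple of $T\hat V_JT'$.*

Tyler's estimator with specified location, which solves

$$\hat V_J=\frac{p}{\#J}\sum_{i\in J}\frac{(X_i-\mu)(X_i-\mu)'}{(X_i-\mu)'\hat V_J^{-1}(X_i-\mu)},$$

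satisfies (B). The following estimators satisfy it without knowledge of $\mu$: Tyler's estimator of the pairwise differences, the MCD and S-estimators wherever they are unique, and the sample covariance matrix, even when $p>n$.

Let $\hat\Pi_J$ be the projector on the $d$ leading eigenvectors of $\hat V_J$. It is left undefined if $\hat V_J$ is undefined, or if its $d$th and $(d+1)$th eigenvalues coincide. Write $\hat\Pi$ for the full-sample projector. To each split $(J,J^c)$ we attach

$$D_J=\tfrac12\big|\hat\Pi_J-\hat\Pi_{J^c}\big|,\qquad L_J=\big|\hat\Pi-\tfrac12(\hat\Pi_J+\hat\Pi_{J^c})\big|.$$

Both are set to $+\infty$ if one of the three projectors is undefined. The first quantity measures the disagreement between the halves, and the second one the nonlinearity of the estimator.

Let $\mathrm P^*$ and $\mathrm E^*$ refer to a uniform choice of $J$ among the $2^n$ subsets, the data being fixed. For a family $Y=(Y_J)$, let $q_\beta(Y)$ be the smallest $t\in[0,\infty]$ such that $\mathrm P^*[Y_J>t]\le\beta$. We call a split *concordant* if $D_J+L_J\le1/4$, and we call the sample *stable* on the event

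$$\mathcal E_\eta=\big\{\mathrm P^*[J\text{ is concordant}]\ge1-\eta\big\}.$$

**Theorem 1** *Under (A) and (B), for all $n$, $p$, $d$, $\Lambda$ and all $\eta\in(0,1)$,*

$$\mathrm P\big[\mathcal E_\eta\text{ holds and }|\hat\Pi-\Pi|>\tfrac12\big]\le4\eta+\frac{\sqrt{2\eta}}{1-\eta}.$$

The observable event $\mathcal E_\eta$ can therefore replace an assumption on the eigengap. The proof has two parts. Sign symmetry forces a stable eigenspace to be near the span of *some* $d$ population eigenvectors. Permutation symmetry and a convexity argument then exclude every such span but the leading one, at a cost that does not grow with the number $\binom pd$ of candidates.

Sign symmetry alone would not identify the leading eigenvector of a covariance matrix. Indeed, contaminate a centered Gaussian law with total mass $\varepsilon$ at $\pm\varepsilon^{-1}\theta_p$. As $\varepsilon\to0$, this keeps all sign symmetries and becomes invisible in a sample of given size, yet it makes $\theta_p$ the leading eigenvector.

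## 3 Finite-sample confidence zones

Define

$$\hat r=q_\alpha(D)+q_\eta(L). \tag{2}$$

On $\mathcal E_\eta$, let $\mathcal C$ be the set of rank-$d$ orthogonal projectors $\Pi_0$ such that

$$|\Pi_0-\hat\Pi|\le\hat r+\hat r^3. \tag{3}$$

Outside $\mathcal E_\eta$, let $\mathcal C$ contain all rank-$d$ orthogonal projectors.

For $d=1$, the error may also be measured with any non-random seminorm $N$ on $\mathbb R^p$. Let $\hat\theta$ and $\hat\theta_J$ be unit vectors spanning the ranges of $\hat\Pi$ and $\hat\Pi_J$, with signs such that $\hat\theta'\hat\theta_J\ge0$. For concordant splits, put

$$D_J^N=\tfrac12N(\hat\theta_J-\hat\theta_{J^c}),\qquad L_J^N=N\big(\hat\theta-\tfrac12(\hat\theta_J+\hat\theta_{J^c})\big),$$

and set both to $+\infty$ for the other splits. Let $\hat r_N=q_\alpha(D^N)+q_\eta(L^N)$. This radius is infinite outside $\mathcal E_\eta$.

**Theorem 2** *Assume (A) and (B), and let $0<\alpha\le1/2$ and $0<\eta\le1/100$. Then, for all $n$, $p$ and $\Lambda$:*

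*(i) for every $d<p$, $\ \mathrm P[\Pi\in\mathcal C]\ge1-\alpha-3\sqrt\eta$;*

*(ii) for $d=1$ and every non-random seminorm $N$,*

$$\mathrm P\Big[\mathcal E_\eta\text{ holds and }\min_{c\in\mathbb R}N(\hat\theta-c\,\theta_1)>\hat r_N\Big]\le\alpha+3\sqrt\eta. \tag{4}$$

For example, $\alpha=0.04$ and $\eta=10^{-5}$ guarantee $95\%$ coverage. Part (ii) says that the first principal axis meets the $N$-ball of radius $\hat r_N$ around $\hat\theta$. It has the following consequences, each with error probability at most $\alpha+3\sqrt\eta$.

- **Linear hypotheses.** With $N(x)=\|Ax\|$, one may reject $\mathcal H_0:A\theta_1=0$ when $\|A\hat\theta\|>\hat r_N$. No maximization over the unspecified loadings is needed.
- **Ratios of loadings.** Inverting the tests based on $N(x)=|x_k-cx_l|$, $c\in\mathbb R$, gives a confidence set for the ratio of the $k$th and $l$th loadings.
- **Simultaneous tests.** With $N(x)=\max_k|x_k|$, one may declare non-zero all loadings whose estimates exceed $\hat r_N$ in absolute value. The bound then applies to the familywise error rate.

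It is not necessary to enumerate all splits. The zones can only grow if the quantiles are replaced by upper bounds, and $\mathcal E_\eta$ is the event $\{q_\eta(D+L)\le1/4\}$. Order statistics from independent random splits provide such bounds, with binomial error probabilities that are added to $\alpha+3\sqrt\eta$. For fixed such error probabilities, the number of splits required is of order $1/\eta$.

The zones inherit the rate of the estimator, whatever that rate is.

**Proposition 1** *Fix $\alpha$ and $\eta$, and let $J$ be a uniform subset independent of the data. Along any sequence of models and estimators for which $|\hat\Pi-\Pi|$ and $|\hat\Pi_J-\Pi|$ are $O_{\rm P}(a_n)$ with $a_n\to0$, we have $\mathrm P[\mathcal E_\eta]\to1$ and $\hat r=O_{\rm P}(a_n)$.*

## 4 Asymptotic behavior of the zones based on Tyler's estimator

We now determine the size of the zones to first order. All parameters in (1), including $p$, may depend on $n$. We take $d=1$ and assume the following.

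**(C)** *The $Z_i$ are independent, spherically symmetric and almost surely non-zero, $\hat V_J$ is Tyler's estimator with specified location, and, with $\delta=1-\lambda_2/\lambda_1>0$,*

$$\rho_n^2:=\frac1{n\delta}\sum_{j=2}^p\frac{\lambda_1}{\lambda_1-\lambda_j}\longrightarrow0. \tag{5}$$

For fixed $p$, (5) is equivalent to $\sqrt n\,\delta\to\infty$, that is, to regimes (i)–(ii) of [20]. In general, it implies $p/n\to0$ and is implied by $n\delta^2/p\to\infty$.

Put $U_i=Z_i/\|Z_i\|$, and let

$$\xi_i=\sqrt{p(p+2)}\;U_{i1}\,(U_{i2},\dots,U_{ip})',\qquad \omega_j=\frac{\sqrt{\lambda_1\lambda_j}}{\lambda_1-\lambda_j}.$$

The next result extends the Bahadur representation of [20] to general spectra and growing dimension.

**Proposition 2** *Assume (C). Let $A_n$ be any non-random matrices with $p$ columns, and put $M_n=\sqrt{1+2/p}\,A_n(\omega_2\theta_2,\dots,\omega_p\theta_p)$. For any non-random sets $J=J_n$ with $\#J\ge n/3$, the vector $g_J=\hat\theta_J/(\theta_1'\hat\theta_J)-\theta_1$ satisfies*

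$$\Big\|A_ng_J-\frac1{\#J}\sum_{i\in J}M_n\xi_i\Big\|=o_{\rm P}\big(\|M_n\|_F/\sqrt n\big).$$

**Theorem 3** *Assume (C), and fix $\alpha,\eta\in(0,1)$. Then $\mathrm P[\mathcal E_\eta]\to1$, and:*

*(i) if $s_n$ is the $(1-\alpha)$-quantile of $|\hat\Pi-\Pi|$, then $(\hat r+\hat r^3)/s_n\to1$ in probability, and $s_n^2$ is of exact order $n^{-1}\sum_{j\ge2}\omega_j^2$;*

*(ii) if $N(x)=\|A_nx\|$ with $A_n(I_p-\Pi)\ne0$, if $s_n$ is the $(1-\alpha)$-quantile of $\|A_n(I_p-\Pi)\hat\theta\|$, and if $\|A_n\theta_1\|=O(s_n)$, then $\hat r_N/s_n\to1$ in probability.*

Thus $\mathcal C$ is asymptotically the ball that one would draw around $\hat\Pi$ if the law of the error were known. Likewise, the test of $A_n\theta_1=0$ asymptotically uses the exact null critical value. For fixed $p$ and a single spike,

$$s_n^2\sim\Big(1+\frac2p\Big)\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\,\frac{\chi^2_{p-1,1-\alpha}}n$$

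in part (i), so that the zone of [20] is recovered. Since Theorem 3 holds along every sequence with $\rho_n\to0$, its conclusions hold to any prescribed accuracy once $\rho_n$ is below a suitable constant. The zone is therefore also informative in the threshold regime of [20], provided that the limit of $\sqrt n\,\delta$ is large.

The gain over bounds on the whole matrix can be large. Take $p\sim n^{1/2}$, $\lambda_1=1$, $\lambda_2=1-n^{-1/3}$ and $\lambda_j=1/2$ for $j\ge3$. Then (5) holds and the radius of $\mathcal C$ is of order $n^{-1/6}$, whereas the usual operator-norm bound $\sqrt{p/n}/\delta$ diverges.

We close with the limits of these results. First-order exactness is proved only under (C). For other estimators and for $d>1$, we have coverage and the rate statement of Proposition 1. Estimators that are merely orthogonally equivariant, such as the spatial sign covariance matrix, are not covered. We do not claim that the constants $1/4$ and $3$, or the power $\sqrt\eta$, are optimal.

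## Appendix

By equivariance, we take $\mu=0$ and $\Gamma=I_p$ in all proofs. Theorems 1 and 2 rest on two lemmas.

In the first one, $T$ is a linear involution that preserves the law of each $X_i$. For a sample $x$, we write $x^J$ for the sample obtained by applying $T$ to the observations indexed by $J$. All functions are measurable.

**Lemma 1** *(i) Let $w(x,J)\in\{0,1\}$ satisfy $w(x,J)+w(x^J,J)\le1$ for all $x$ and $J$. Then*

$$\mathrm P\big[\mathrm E^*w(X,J)\ge1-\eta\big]\le2\eta.$$

*(ii) Let $t(x)\in[-\infty,\infty)$ and $u(x,J)\in[0,\infty]$ satisfy $\mathrm P^*[u(x^J,J)<t(x)]\le\eta$ for all $x$. Then*

$$\mathrm P\big[t(X)>q_\alpha(u(X,\cdot))\big]\le\alpha+\eta+\sqrt{\eta^2+2\alpha\eta}.$$

**Proof of Lemma 1.** For every subset $K$, the sample $X^K$ has the law of $X$. It therefore suffices to fix $x$ and to bound the proportion $m$ of subsets $K$ for which $x^K$ belongs to the event considered. Call this family of subsets $\mathcal K$.

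Let $K$ and $K'$ be independent uniform subsets, and let $J$ be their symmetric difference. Then $x^{K'}=(x^K)^J$ and $x^K=(x^{K'})^J$. Moreover, $J$ is uniform given $K$, and also uniform given $K'$.

(i) At least one of $w(x^K,J)$ and $w(x^{K'},J)$ vanishes. Hence

$$m^2\le2\,\mathrm P[K\in\mathcal K,\ w(x^K,J)=0]\le2m\eta.$$

(ii) For $K\in\mathcal K$, let $\pi(K)$ be the proportion of all subsets $K'$ such that $K'\in\mathcal K$ and $t(x^{K'})\ge t(x^K)$. For such a $K'$, either $u(x^K,J)\ge t(x^K)$ or $u(x^K,J)<t(x^{K'})$. Given $K\in\mathcal K$, the first inequality has probability at most $\alpha$. Applying the assumption to $x^{K'}$, we obtain

$$\mathrm E\big[\mathbb 1_{\mathcal K}(K)(\pi(K)-\alpha)_+\big]\le\mathrm P\big[K'\in\mathcal K,\ u((x^{K'})^J,J)<t(x^{K'})\big]\le m\eta.$$

List the members of $\mathcal K$ by decreasing value of $t$. The $l$th one has $\pi\ge l2^{-n}$, so the left-hand side is at least $\int_0^m(s-\alpha)_+\,ds$. Thus $(m-\alpha)_+^2\le2m\eta$, and solving for $m$ gives the result. □

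**Lemma 2** *Let $i<j$, let $Q$ be the permutation matrix that exchanges coordinates $i$ and $j$, and put $T=\Lambda^{1/2}Q\Lambda^{-1/2}$. Let $M$ be positive semidefinite. If $M$ and $TMT'$ have well-defined leading rank-$d$ projectors $R$ and $\tilde R$, then*

$$(R_{ii}-R_{jj})+(\tilde R_{ii}-\tilde R_{jj})\ge0.$$

**Proof of Lemma 2.** Put $G=e_ie_i'-e_je_j'$ and $M_t=e^{tG/2}Me^{tG/2}$. Let $\psi(t)$ be the logarithm of the product of the $d$ largest eigenvalues of $M_t$. It is finite because $M$ has rank at least $d$.

The matrix $M_t$ has the same spectrum as $M^{1/2}e^{tG}M^{1/2}$, so that

$$e^{\psi(t)}=\max_{Y'Y=I_d}\det\big(Y'M^{1/2}e^{tG}M^{1/2}Y\big).$$

By the Cauchy–Binet formula, each determinant has the form $ae^t+b+ce^{-t}$ with $a,b,c\ge0$. Such functions are log-convex, and so is their maximum. Hence $\psi$ is convex.

We have $\dot M_t=(GM_t+M_tG)/2$. At any $t$ where $M_t$ has a well-defined leading projector $R_t$, the function $\psi$ is thus differentiable, with $\psi'(t)=\mathrm{tr}(R_tG)$.

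For $t_0=\log(\lambda_j/\lambda_i)\le0$, one checks that $e^{t_0G/2}=QT$, whence $R_{t_0}=Q\tilde RQ$. The inequality $\psi'(t_0)\le\psi'(0)$ then reads $\tilde R_{jj}-\tilde R_{ii}\le R_{ii}-R_{jj}$. □

For a diagonal sign matrix $\sigma$, let $B_\sigma M=(M-\sigma M\sigma)/2$. This linear map keeps the entries $(i,j)$ with $\sigma_i\ne\sigma_j$ and cancels the others, so $|B_\sigma M|\le|M|$. The involution $\sigma$ preserves the law of each $X_i$. By (B),

$$\text{applying }\sigma\text{ to }(X_i)_{i\in J}\text{ changes the sign of }B_\sigma\hat\Pi_J\text{ and leaves }\hat\Pi_{J^c}\text{ unchanged.} \tag{6}$$

**Proof of Theorem 1.** *Step 1: a stable projector is nearly invariant under most sign changes.* Fix $\sigma$. Let $w(X,J)=1$ if both half-sample projectors are defined and

$$|B_\sigma(\hat\Pi_J+\hat\Pi_{J^c})|>|B_\sigma(\hat\Pi_J-\hat\Pi_{J^c})|,$$

and let $w(X,J)=0$ otherwise. By (6), Lemma 1(i) applies with $T=\sigma$. If $|B_\sigma\hat\Pi|>1/4$, then every concordant split has $w=1$, because

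$$\tfrac12|B_\sigma(\hat\Pi_J+\hat\Pi_{J^c})|\ge|B_\sigma\hat\Pi|-L_J>D_J.$$

Therefore, writing

$$f(\sigma)=|B_\sigma\hat\Pi|^2=\sum_{i<j:\ \sigma_i\ne\sigma_j}\hat\Pi_{ij}^2,$$

we have $\mathrm P[\mathcal E_\eta,\ f(\sigma)>1/16]\le2\eta$. Average this bound over $\sigma$ and use Markov's inequality. Outside an event of probability at most $4\eta$, stability then implies that $f\le1/16$ for more than half of the sign matrices.

*Step 2: it is then close to a coordinate projector.* Suppose that the sample is stable and that the last property holds. In a finite group, every element is the product of two members of any given subset containing more than half of the group. Since $f(\sigma\tau)\le f(\sigma)+f(\tau)$, we get $f\le1/8$ everywhere. The mean of $f$ is consequently at most $3/32$.

Let $a_j=\hat\Pi_{jj}$. As $\hat\Pi$ is a projector, $\sum_{i\ne j}\hat\Pi_{ij}^2=a_j(1-a_j)$. This is the value of $f$ at the sign change of coordinate $j$ alone, and the mean of $f$ equals $\frac14\sum_ja_j(1-a_j)$. Thus

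$$a_j(1-a_j)\le\tfrac18\ \text{ for all }j,\qquad\sum_ja_j(1-a_j)\le\tfrac38.$$

The first bound gives $|a_j-\frac12|>\frac14$. The second one then gives $\sum_j\min(a_j,1-a_j)\le\frac12$.

Put $I=\{j:a_j>\frac12\}$ and $\Pi_I=\sum_{j\in I}e_je_j'$. Since $\sum_ja_j=d$, it follows that $\#I=d$ and that

$$|\hat\Pi-\Pi_I|^2=d-\sum_{j\in I}a_j=\tfrac12\sum_j\min(a_j,1-a_j)\le\tfrac14. \tag{7}$$

Whenever $\hat\Pi_J$ is defined, let $I_J=\{j:(\hat\Pi_J)_{jj}>\frac12\}$. The non-zero eigenvalues of a difference of two projectors of equal rank come in opposite pairs. For a concordant split, we therefore have

$$\|\hat\Pi_J-\hat\Pi\|_{\rm op}\le|\hat\Pi_J-\hat\Pi|\le D_J+L_J\le\tfrac14,$$

and similarly for $J^c$. Hence $I_J=I_{J^c}=I$, and the event

$$\mathcal A_I=\big\{\mathrm P^*[I_J=I_{J^c}=I]\ge1-\eta\big\}$$

occurs. In view of (7), it remains to bound the sum of $\mathrm P[\mathcal A_I]$ over the non-random $d$-subsets $I\ne\{1,\dots,d\}$.

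*Step 3: each wrong subset is unlikely.* For such an $I$, pick $i\le d<j$ with $i\notin I$ and $j\in I$. By (A), the involution $T$ of Lemma 2 preserves the law of each observation. The equality $I_J=I$ implies $(\hat\Pi_J)_{ii}<(\hat\Pi_J)_{jj}$. By (B) and Lemma 2, it cannot hold for both $x$ and $x^J$. Lemma 1(i), with $w=\mathbb 1[I_J=I]$, yields $\mathrm P[\mathcal A_I]\le2\eta$.

*Step 4: summation.* For fixed $J$, put $b_I(J)=\mathrm P[I_J=I]$, so that $\sum_Ib_I(J)\le1$. The two halves are independent, hence

$$(1-\eta)\,\mathrm P[\mathcal A_I]\le\mathrm E^*\,\mathrm P[\mathcal A_I,\ I_J=I_{J^c}=I]\le\mathrm E^*\min\{2\eta,\ b_I(J)b_I(J^c)\}\le\sqrt{2\eta}\ \mathrm E^*\sqrt{b_I(J)b_I(J^c)}.$$

By the Cauchy–Schwarz inequality, the sum of the right-hand sides over $I$ is at most $\sqrt{2\eta}$. Together with the term $4\eta$ from Step 1, this proves the theorem. □

**Proof of Theorem 2.** Let $\mathcal G=\mathcal E_\eta\cap\{|\hat\Pi-\Pi|\le\frac12\}$. In both parts, we apply Lemma 1(ii) with $T=\sigma=2\Pi-I_p$, and we take $t=-\infty$ outside $\mathcal G$. By that lemma and Theorem 1, the probability that either $\mathcal E_\eta\setminus\mathcal G$ occurs or $t(X)>q_\alpha(u(X,\cdot))$ is at most

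$$\alpha+5\eta+\sqrt{\eta^2+2\alpha\eta}+\frac{\sqrt{2\eta}}{1-\eta}\le\alpha+(0.5+1.01+1.43)\sqrt\eta\le\alpha+3\sqrt\eta.$$

It suffices to choose $t$ and $u$ so that the assumption of the lemma holds, and so that, on $\mathcal G$, the inequality $t\le q_\alpha(u)$ implies the desired conclusion. Below, $u=\infty$ when a half-sample projector is undefined.

(i) Take $t=|B_\sigma\hat\Pi|-q_\eta(L)$ on $\mathcal G$, and $u(X,J)=\frac12|B_\sigma(\hat\Pi_J-\hat\Pi_{J^c})|$. On $\mathcal G$, if $L_J\le q_\eta(L)$, then (6) gives

$$u(X^J,J)=\tfrac12|B_\sigma(\hat\Pi_J+\hat\Pi_{J^c})|\ge|B_\sigma\hat\Pi|-L_J\ge t(X).$$

The assumption of the lemma is thus met. Since $u\le D$, the inequality $t\le q_\alpha(u)$ implies $|B_\sigma\hat\Pi|\le\hat r$.

Let $c_1,\dots,c_d$ be the eigenvalues of the upper left $d\times d$ block of $\hat\Pi$, and put $\Delta=|\hat\Pi-\Pi|$. Then $\Delta^2=\sum_l(1-c_l)$ and

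$$|B_\sigma\hat\Pi|^2=\sum_lc_l(1-c_l)\ge\Delta^2(1-\Delta^2).$$

On $\mathcal G$ we have $\Delta^2\le\frac14$. This first gives $\Delta^2\le\frac43\hat r^2$, and then

$$\Delta^2\le\hat r^2\big(1+\tfrac43\Delta^2\big)\le\hat r^2(1+\hat r^2)^2,$$

which is (3).

(ii) Let $\bar N(x)=\min_cN(x-c\,\theta_1)$. This is a seminorm, bounded by $N$, that vanishes at $\theta_1$. Put

$$b_J=\mathrm{sign}(\theta_1'\hat\theta_J)\,(I_p-\Pi)\hat\theta_J,$$

with $\mathrm{sign}(0)=0$. This vector does not depend on the sign chosen for $\hat\theta_J$. It is a function of $(X_i)_{i\in J}$ only, and it changes sign when $\sigma$ is applied to these observations.

Take $t=\bar N(\hat\theta)-q_\eta(L^N)$ on $\mathcal G$, where this quantity is finite, and $u(X,J)=\frac12\bar N(b_J-b_{J^c})$.

On $\mathcal G$, we may orient $\hat\theta$ within $30^\circ$ of $\theta_1$. For a concordant split, $\hat\theta_J$ and $\hat\theta_{J^c}$ are within $15^\circ$ of $\hat\theta$, so both have a positive inner product with $\theta_1$. They thus differ from $b_J$ and $b_{J^c}$ by multiples of $\theta_1$. Consequently, $u(X,J)\le D_J^N$ and

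$$u(X^J,J)=\tfrac12\bar N(\hat\theta_J+\hat\theta_{J^c})\ge\bar N(\hat\theta)-L_J^N.$$

For the other splits, $D_J^N=L_J^N=\infty$. The assumption of the lemma follows as in part (i), and $t\le q_\alpha(u)$ implies $\bar N(\hat\theta)\le\hat r_N$ on $\mathcal G$. This proves (4). □

**Proof of Proposition 1.** For any family $Y$ and any $t\ge0$, Markov's inequality gives

$$\mathrm P[q_\beta(Y)>t]\le\beta^{-1}\,\mathrm P[Y_J>t], \tag{8}$$

where $J$ is random on the right-hand side. The triangle inequality shows that $D_J+L_J=O_{\rm P}(a_n)$. Both claims follow from (8) and (2). □

We turn to Section 4, for which we need an expansion of Tyler's estimator that is uniform in the dimension.

**Lemma 3** *Let $U_1,\dots,U_m$ be independent and uniform on the unit sphere of $\mathbb R^p$, with $p\ge2$ and $p/m\to0$. Let $W$ be their Tyler estimator normalized to trace $p$, and let $S=\frac pm\sum_iU_iU_i'$. Then $\|S-I_p\|_{\rm op}=O_{\rm P}(\sqrt{p/m})$ and*

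$$\big\|W-I_p-\tfrac{p+2}p(S-I_p)\big\|_{\rm op}=o_{\rm P}(\sqrt{p/m}).$$

**Proof of Lemma 3.** The first claim is the standard bound for independent isotropic sub-Gaussian vectors [23, Theorem 4.6.1]. For the second one, we may pass to subsequences on which $p$ is constant or diverges. For constant $p$, the claim is Tyler's expansion, stated as (14) in [20]. We assume $p\to\infty$ and show that $\|W-S\|_F=o_{\rm P}(\sqrt{p/m})$, which suffices.

Consider the linear map $\mathcal L:M\mapsto(U_i'MU_i-\mathrm{tr}M/p)_{i\le m}$, defined on symmetric matrices with the Frobenius norm. The matrix $\mathcal L\mathcal L^*$ has entries $G_{ij}=(U_i'U_j)^2-1/p$. Moments of the uniform law give

$$\mathrm E[G_{12}G_{23}\mid U_1,U_3]=\frac{2G_{13}}{p(p+2)},\qquad\mathrm E\,G_{12}^4\le\frac C{p^4}.$$

Let $G^0$ be the off-diagonal part of $G$. In $\mathrm E\,\mathrm{tr}(G^0)^4$, each term with four distinct indices is at most $C/p^6$. There are at most $2m^3$ other terms, each at most $C/p^4$. Hence

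$$\|\mathcal L\|^2\le1+O_{\rm P}\big(mp^{-3/2}+m^{3/4}p^{-1}\big)=o_{\rm P}(m/p). \tag{9}$$

Let $\pi$ be the centering projection of $\mathbb R^m$. For centered $x$, put

$$W(x)=\frac pm\sum_i(1+x_i)U_iU_i'=S+\frac pm\mathcal L^*x,\qquad h_i(x)=U_i'W(x)^{-1}U_i.$$

We claim that $\|\pi h(0)\|=O_{\rm P}(1)$. Let $S_i=S-\frac pmU_iU_i'$ and $t_i=U_i'S_i^{-1}U_i$. Given $S_i$, the variable $t_i$ has mean $\mathrm{tr}(S_i^{-1})/p$ and variance at most $2\|S_i^{-1}-I_p\|_{\rm op}^2/p$. For any fixed $a$, it follows that

$$\mathrm E\sum_i\big(t_i-\mathrm{tr}(S_i^{-1})/p\big)^2\,\mathbb 1\big[\|S_i-I_p\|_{\rm op}\le a\sqrt{p/m}\,\big]=O(1).$$

With probability arbitrarily close to one for large $a$, all the indicators equal one. In that case, $\mathrm{tr}(S_i^{-1})/p=\mathrm{tr}(S^{-1})/p+O(1/m)$ uniformly in $i$. Thus $\|\pi t\|=O_{\rm P}(1)$. The claim follows because $h_i(0)=t_i/(1+pt_i/m)$ is a 1-Lipschitz function of $t_i\ge0$.

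Now consider the ball of centered vectors $x$ with $\|x\|\le R:=4\|\pi h(0)\|$. By (9), uniformly on this ball,

$$\|W(x)-S\|_F\le\frac pm\|\mathcal L\|R=o_{\rm P}(\sqrt{p/m}). \tag{10}$$

With probability tending to one, all the matrices $W(x)^{-1}$ therefore have their spectrum in $[0.9,1.1]$, and

$$\|\pi h(x)\|\le\|\pi h(0)\|+1.21\,\frac pm\|\mathcal L\|^2R\le\frac R2.$$

Let $\Psi(x)$ be the vector $\pi(1/h_i(x))_{i\le m}$ divided by the mean of the $1/h_i(x)$. Then $\|\Psi(x)\|\le2\|\pi h(x)\|\le R$. By Brouwer's theorem, $\Psi$ has a fixed point $x$, at which $1+x_i=c/h_i(x)$ for some $c>0$.

The identity $\mathrm{tr}(W(x)^{-1}W(x))=p$ gives $c=1$. So $W(x)$ solves Tyler's equation and has trace $p$. Such a solution is almost surely unique [11, 22], hence $W=W(x)$, and (10) completes the proof. □

**Proof of Proposition 2.** Normalize $\lambda_1=1$. By equivariance, $\hat V_J$ is proportional to

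$$\tilde V=\Lambda^{1/2}(I_p+F)\Lambda^{1/2},$$

where $I_p+F$ is the trace-$p$ Tyler estimator of $(U_i)_{i\in J}$. By Lemma 3, $\epsilon:=\|F\|_{\rm op}$ satisfies $\epsilon^2/p=O_{\rm P}(1/n)$.

Let $\mathrm E_0$ denote expectation given the spectrum of $F$. Under this conditioning, $F$ has the law of $OF_0O'$, with $F_0$ diagonal and traceless and $O$ uniform on $SO(p)$. Hence $\mathrm E_0F=0$. The map $O\mapsto OF_0O'$ is $2\epsilon$-Lipschitz for the Frobenius metric.

We use two standard facts on a Lipschitz function $\varphi$ on $SO(p)$; see [15, Chapter 5]. First, $\varphi-\mathrm E\varphi$ has sub-Gaussian norm at most $C\,\mathrm{Lip}(\varphi)/\sqrt p$. Second,

$$\mathrm{Var}(\varphi)\le\frac Cp\,\mathrm E\|\nabla\varphi\|^2. \tag{11}$$

In particular, $\mathrm E_0F_{jl}^2\le C\epsilon^2/p$ for all $j$ and $l$.

*Step 1: a weighted bound on $F$.* Put $\kappa_j=(1-\lambda_j)^{-1/2}$ for $j\ge2$, $\kappa_1=\delta^{-1/2}$, and $K=\mathrm{diag}(\kappa_j)$. Then $\|K\|_{\rm op}^2=1/\delta$ and $\|K\|_F^2\le2n\delta\rho_n^2$.

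Consider the centered process $x\mapsto x'Fx$ on the image of the unit ball under $K$. Its increments $(x-y)'F(x+y)$ have conditional sub-Gaussian norm at most $C\epsilon\|x-y\|/\sqrt{p\delta}$. Talagrand's comparison inequality [23, Corollary 8.6.3] states that a centered process whose increments have sub-Gaussian norm at most $a\|x-y\|$ has expected supremum at most $Ca$ times the Gaussian width of its index set. This width is here at most $\|K\|_F$. Applying the inequality to $F$ and $-F$, we get

$$\mathrm E_0\|KFK\|_{\rm op}\le C\epsilon\|K\|_F/\sqrt{p\delta}=O_{\rm P}(\rho_n).$$

Thus $H=K\Lambda^{1/2}F\Lambda^{1/2}K$ satisfies $\|H\|_{\rm op}\le h_n:=\sqrt{\rho_n}$ with probability tending to one. We may assume $h_n\le1/10$.

*Step 2: the eigenvector equation.* Let $\Theta=\mathrm{diag}(\delta\kappa_2^2,\dots,\delta\kappa_p^2)$, whose entries $\Theta_j$ lie in $(0,1]$. If $\|H\|_{\rm op}\le1/10$, the map

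$$\binom sy\longmapsto H\binom1y-\binom0{s\Theta y}$$

is a $\frac12$-contraction of the ball of radius $1/5$ in $\mathbb R\times\mathbb R^{p-1}$. Its fixed point $(s,y)$ has norm at most $2\|H\|_{\rm op}$, and it is a 3-Lipschitz function of $H$ for the operator norm.

At this fixed point, the matrix

$$K\big(\tilde V-(1+\delta s)I_p\big)K=H-\mathrm{diag}(s,\ I_{p-1}+s\Theta)$$

annihilates $(1,y')'$, and its lower right block is negative definite. So $1+\delta s$ is the largest eigenvalue of $\tilde V$. It is simple, with eigenvector $K(1,y')'$. The fixed-point equation then shows that, for $j\ge2$,

$$(g_J)_j=\omega_j\,\frac{F_{j1}+f_j}{1+s\Theta_j}=:\omega_j(F_{j1}+R_j),\qquad f_j=\sqrt\delta\sum_{l\ge2}F_{jl}\,\kappa_l\sqrt{\lambda_l}\,y_l. \tag{12}$$

*Step 3: the remainder.* Define $s$ and $y$, hence $f_j$ and $R_j$, for every $F$ by using $H\min(1,h_n/\|H\|_{\rm op})$ in place of $H$. This truncation is 2-Lipschitz for the operator norm, and it has no effect with probability tending to one. Now $|s|$ and $\|y\|$ are at most $2h_n$, and $y$ is a $(6/\delta)$-Lipschitz function of $F$. The local Lipschitz constant of $f_j$ as a function of $F$ is therefore at most

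$$2h_n+6\|KFe_j\|/\sqrt\delta.$$

Conjugating $F$ by the sign change of coordinate $j\ge2$ preserves its conditional law. This operation changes the signs of $f_j$ and $R_j$, and it leaves $R_l$, $l\ne j$, unchanged. Hence $\mathrm E_0f_j=0$ and $\mathrm E_0R_jR_l=0$ for $l\ne j$. By (11),

$$\max_j\mathrm E_0f_j^2\le\frac{C\epsilon^2}p\Big(h_n^2+\frac{\epsilon^2\|K\|_F^2}{p\delta}\Big)=o_{\rm P}(1/n).$$

Since $|R_j|\le C(h_n|F_{j1}|+|f_j|)$, the same order holds for $\max_j\mathrm E_0R_j^2$. Therefore,

$$\mathrm E_0\Big\|\sum_{j\ge2}\omega_jR_jA_ne_j\Big\|^2=\sum_{j\ge2}\omega_j^2\|A_ne_j\|^2\,\mathrm E_0R_j^2=o_{\rm P}\big(\|M_n\|_F^2/n\big). \tag{13}$$

*Step 4: linearization of $F$.* Let $S$ be the matrix of Lemma 3 computed from $(U_i)_{i\in J}$. The matrix $F-\frac{p+2}p(S-I_p)$ is traceless and orthogonally invariant in law, and its operator norm is $o_{\rm P}(\sqrt{p/n})$. Given its spectrum, its entries $(j,1)$, $j\ge2$, are thus uncorrelated, with second moments $o_{\rm P}(1/n)$. They are negligible by the computation in (13). Finally,

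$$\frac{p+2}p\,(S_{21},\dots,S_{p1})'=\sqrt{1+2/p}\ \frac1{\#J}\sum_{i\in J}\xi_i.$$

Inserting this in (12) gives the result. □

**Proof of Theorem 3.** Let $J$ be uniform and independent of the data. Let $\varepsilon_i=1$ if $i\in J$ and $\varepsilon_i=-1$ otherwise. Proposition 2 holds along every non-random sequence of sets and $\#J/n\to1/2$ in probability, so it applies to $J$, to $J^c$ and to the full sample. We write $g$ for the full-sample version of $g_J$.

Put $\tau_n^2=n^{-1}\sum_{j\ge2}\omega_j^2$, which is at most $\rho_n^2$. Taking $A_n=I_p$ shows that $\|g_J\|=O_{\rm P}(\tau_n)$. Orienting $\hat\theta$ towards $\theta_1$, we obtain

$$\hat\theta_J=(1+O_{\rm P}(\tau_n^2))(\theta_1+g_J),\qquad\big|\hat\Pi_J-\Pi-g_J\theta_1'-\theta_1g_J'\big|=O_{\rm P}(\tau_n^2), \tag{14}$$

and likewise for $J^c$ and for the full sample. In particular, $J$ is concordant with probability tending to one, and $\mathrm P[\mathcal E_\eta]\to1$ by Proposition 1.

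Let $v_n=\|M_n\|_F/\sqrt n$, where we take $A_n=I_p$ in part (i). Define

$$Y_n(\varepsilon)=\frac1{v_n}\Big\|\frac1n\sum_{i=1}^n\varepsilon_iM_n\xi_i\Big\|.$$

The $\xi_i$ are spherically symmetric in $\mathbb R^{p-1}$. They have identity covariance matrix, and $\mathrm E(a'\xi_i)^4\le9$ for unit vectors $a$. After a rotation, we can thus write

$$Y_n^2=\sum_jc_{nj}G_{nj}^2,\qquad G_n=n^{-1/2}\sum_i\varepsilon_i\xi_i,$$

where the $c_{nj}\ge0$ decrease in $j$ and sum to one. It suffices to argue along subsequences on which $c_{nj}\to c_j$ for every $j$. For each $k$,

$$\mathrm{Var}\Big(\sum_{j>k}c_{nj}G_{nj}^2\Big)\le\frac9n+2\sum_{j>k}c_{nj}^2\le\frac9n+\frac2k.$$

Let $\varepsilon'$ be an independent copy of $\varepsilon$. Apply Lyapunov's theorem jointly to the first $k$ coordinates of the two corresponding sums, and then let $k\to\infty$. This shows that $(Y_n(\varepsilon),Y_n(\varepsilon'))$ converges weakly to two independent copies of

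$$Y=\Big(1-\sum_jc_j+\sum_jc_j\mathcal N_j^2\Big)^{1/2},$$

where the $\mathcal N_j$ are independent standard normal variables. At each continuity point $t$ of the law of $Y$, the mean of $\mathrm P^*[Y_n\le t]$ therefore tends to $\mathrm P[Y\le t]$, and its variance tends to zero.

Either $Y=1$, or $Y$ has a continuous law supported on a half-line. In both cases, $Y$ has a unique $(1-\alpha)$-quantile $\zeta$, and $0<\zeta<\infty$. It follows that $q_\alpha(\tilde Y_n)\to\zeta$ in probability whenever $\tilde Y_n=Y_n+o_{\rm P}(1)$ under the joint law of the data and $J$.

By symmetry of the $\xi_i$, the variable $Y_n(1,\dots,1)$ has the law of $Y_n(\varepsilon)$. Proposition 2 and (14) thus show that $\|A_n(I_p-\Pi)\hat\theta\|/v_n$ converges weakly to $Y$. Since $|\hat\Pi-\Pi|=\|(I_p-\Pi)\hat\theta\|$, we have $s_n/v_n\to\zeta$ in both parts.

Proposition 2 also gives

$$\tfrac12\|A_n(g_J-g_{J^c})\|=v_n\big(Y_n(\varepsilon)+o_{\rm P}(1)\big),\qquad\big\|A_n\big(g-\tfrac12(g_J+g_{J^c})\big)\big\|=o_{\rm P}(v_n). \tag{15}$$

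In part (i), $v_n$ is of exact order $\tau_n\to0$, and $|x\theta_1'+\theta_1x'|=\|x\|$ for $x\perp\theta_1$. By (14), the left-hand sides in (15) differ from $D_J$ and $L_J$ by $o_{\rm P}(v_n)$.

In part (ii), $\|A_n\theta_1\|=O(v_n)$. By (14), the same left-hand sides differ from $D_J^N$ and $L_J^N$ by $o_{\rm P}(v_n)$.

In each case, the first quantile in the radius equals $v_n(\zeta+o_{\rm P}(1))$, and the second one is $o_{\rm P}(v_n)$ by (8). In part (i), the term $\hat r^3$ is negligible because $v_n\to0$. This completes the proof. □
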